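# Minimax rates for nonparametric Poisson autoregression on lagged counts, up to the boundary of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression on past counts is a natural way to forecast a count time series, but nonparametric theory mostly concerns mixing covariates with a density. We study a Poisson autoregression started from zero. Its unknown conditional mean is bounded away from zero, bounded at the origin, and Lipschitz in the past counts, with coefficients of a fixed profile and of sum $R$. The risk is the time-averaged squared Hellinger error of one-step forecasts. For $d$ lags with positive weights, we determine the minimax risk up to logarithmic factors, uniformly in $R\le1$. It is nearly $1/n$ for fixed $R<1$, and it reaches $n^{-3/(d+3)}$ at $R=1$, where the series need not be stationary or mixing. For infinitely many lags with geometric weights and fixed $0<R<1$, the rate is still polynomial, and we identify its exponent. For $R>1$ no forecaster is uniformly consistent.

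**AMS 2000 subject classifications:** Primary 62M10, 62M20; secondary 62G08, 62C20.

**Keywords and phrases:** Count time series, Poisson autoregression, Minimax rate, Near instability, Infinite memory.

## 1. INTRODUCTION

Poisson autoregression is a basic model for counts observed over time. Its probabilistic and parametric theory rests on a contraction condition: the conditional mean is Lipschitz in the past counts, with coefficients of sum $R<1$ (Fokianos, Rahbek and Tjøstheim [3], Neumann [10], Doukhan, Fokianos and Tjøstheim [2]). For epidemic data, $R$ bounds the reproduction number. Values close to one occur in practice and have been studied in parametric models (Barreto-Souza and Chan [1], Lu and Zhu [8]).

Much less is known when the mean function is unspecified. Peng and Lu [11] study uniform consistency of local likelihood fitting for discrete responses, assuming a stationary β-mixing series and a covariate with a positive density. In their COVID-19 illustration, however, the useful covariate is a lagged count. They have to treat it as continuous, and they keep a single lag because of the curse of dimensionality. This raises the question of how accurately a count series can be forecast from its own past, and how the answer depends on the number of lags and on stability.

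The closest work on counts is by Wechsung and Neumann [15], who give a rate for least squares estimation of a contractive INGARCH(1,1) link. Huang [7] gives bounds for deep negative binomial autoregressions. For finite alphabets, Han, Jana and Wu [5] study minimax prediction of Markov chains without a spectral gap, and Wu, Hosseini and Santhanam [16] study unbounded memory. We know of no matching upper and lower bounds for the Lipschitz class on the unbounded state space of counts.

We obtain such bounds for a series started from zero, with mean function bounded away from zero and bounded at the origin. Let $r_n$ be the minimax time-averaged squared Hellinger risk.

* With $d$ lags and a fixed profile of positive weights, uniformly in $R\le1$ and up to powers of $\log n$,
$$r_n\approx\min\Big\{\frac{1}{n(1-R)^{(d+1)/2}},\ \frac{1}{n^{3/4}(1-R)^{3(d-1)/8}},\ \frac1{n^{3/(d+3)}}\Big\}.\tag{1}$$
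* With infinitely many geometrically weighted lags and fixed $0<R<1$, we have $r_n=n^{q_*-1+o(1)}$. Here $q_*\in(0,1)$ solves an equation for the Rényi entropy rate of a linear INGARCH(1,1) process.
* With $R>1$ and any profile, $r_n$ stays bounded away from zero.

These rates differ from those for continuous covariates. Lipschitz regression in $d$ variables has squared error of order $n^{-2/(d+2)}$ (Stone [13]), which is larger than the worst case of (1). With infinitely many continuous covariates, rates are typically slower than every power of $n$ (Mas [9], Hong and Linton [6]).

The mechanism behind (1) is a balance of drift. When $R\le1$, the mean function is a critical linear function minus a monotone correction, and the correction must have bounded time average along the path. At level $y$, the series can therefore spend only a fraction of about $y^{-1/2}$ of its time where the mean function is strongly nonlinear.

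Section 2 defines the model and the risk. Section 3 gives the theorems and proofs, Section 4 illustrates them, and Section 5 concludes.

## 2. TIME SERIES COUNT MODEL

Let $Y_t=0$ for $t\le0$, let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$, and let $X_t=(Y_{t-1},\dots,Y_{t-d})$ with $1\le d\le\infty$. For $d=\infty$, covariate values are finitely supported sequences. We assume
$$Y_t\mid\mathcal F_{t-1}\sim\mathrm{Poisson}(\mu_t),\qquad \mu_t=m(X_t).\tag{2}$$

Fix $0<\lambda_0<\Lambda$ and a probability vector $p=(p_j)_{j\le d}$, and write $\langle p,x\rangle=\sum_jp_jx_j$. Let $\mathcal M(R)$ consist of all $m$ such that
$$m\ge\lambda_0,\qquad m(0)\le\Lambda,\qquad |m(x)-m(x')|\le R\sum_jp_j|x_j-x_j'|.\tag{3}$$

Write $\pi_u$ for the Poisson law with mean $u$. We use the loss
$$\ell(u,v)=\min\{1,(\sqrt u-\sqrt v)^2\}.$$
It is within a factor of two of the squared Hellinger distance $2-2e^{-(\sqrt u-\sqrt v)^2/2}$ between $\pi_u$ and $\pi_v$. A forecaster is a sequence of $\mathcal F_{t-1}$-measurable variables $\hat\mu_t\ge0$. The minimax risk is
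$$r_n(R)=\inf_{\hat\mu}\ \sup_{m\in\mathcal M(R)}\ \frac1n\sum_{t=1}^nE_m\,\ell(\hat\mu_t,\mu_t).$$

## 3. MINIMAX RATES

### 3.1 Assumptions

**A1** Model (2) holds with $m\in\mathcal M(R)$.

**A2** The order $d$ is finite and $p_1,\dots,p_d>0$.

**A3** We have $d=\infty$ and $p_j=(1-\rho)\rho^{j-1}$, where $\rho\in(0,1)$ and $R\in(0,1)$ are fixed.

**Remark 3.1.** The number $r_n(1)$ is also the minimax risk over all strictly contractive models, $\bigcup_{R<1}\mathcal M(R)$. Indeed, each $m\in\mathcal M(1)$ is the pointwise limit of $\lambda_0+R(m-\lambda_0)\in\mathcal M(R)$ as $R\uparrow1$, and Fatou's lemma applies to the risk of any forecaster.

Constants $c,C$ may change from line to line. Under A2 they depend only on $(\lambda_0,\Lambda,p)$. Elsewhere they may also depend on $R$ and on auxiliary exponents. We take $n$ large enough in terms of the same quantities. Put $L=(\log n)^2$, and write $a\lesssim b$ for $a\le L^Cb$.

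### 3.2 Theorems

We begin with two standard tools. The first is the mixture bound of Yang and Barron [17], which needs no mixing, as exploited in [5].

**Lemma 3.1.** *For every finite set $\mathcal N$ of positive functions, there is a forecaster such that, for all $m$,*
$$\sum_{t\le n}E_m\ell(\hat\mu_t,\mu_t)\le C\log|\mathcal N|+C\min_{\tilde m\in\mathcal N}\sum_{t\le n}E_m\frac{(m-\tilde m)^2(X_t)}{\tilde m(X_t)}.\tag{4}$$

*Proof.* Let $Q$ be the uniform mixture of the laws $P_{\tilde m}$ of $(Y_1,\dots,Y_n)$, and let $Q_t$ be its predictive law at time $t$. By the chain rule,
$$\sum_tE_m\mathrm{KL}(\pi_{\mu_t},Q_t)=\mathrm{KL}(P_m,Q)\le\log|\mathcal N|+\mathrm{KL}(P_m,P_{\tilde m}).$$
Also $\mathrm{KL}(\pi_u,\pi_v)\le(u-v)^2/v$. Let $\pi_{\hat\mu_t}$ be a Poisson law nearest to $Q_t$ in Hellinger distance. The triangle inequality gives $\ell(\hat\mu_t,\mu_t)\le C\,\mathrm{KL}(\pi_{\mu_t},Q_t)$. □

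The second is a sequential form of Assouad's method (see Tsybakov [14]).

**Lemma 3.2.** *Let $A_w$, $w\in\mathcal W$, be finitely many disjoint sets of covariate values, and put $N_w=\#\{t\le n:X_t\in A_w\}$. Suppose that, for all $\theta\in\{0,1\}^{\mathcal W}$, the function $m_\theta=m_0-\delta\sum_w\theta_w1_{A_w}$ lies in $\mathcal M(R)$ and takes values in $[\underline\mu,\bar\mu]$ on $\bigcup_wA_w$. If an integer $N_0\ge1$ and $\kappa\in(0,1]$ satisfy*
$$\min_\theta\sum_wE_\theta\min(N_w,N_0)\ge\kappa N_0|\mathcal W|,\qquad N_0\delta^2\le\kappa^2\underline\mu/2,$$
*then $nr_n(R)\ge\kappa N_0|\mathcal W|\delta^2/(32\bar\mu)$.*

*Proof.* Fix $w$ and $i\le N_0$. Let $T$ be the time of the $i$-th visit to $A_w$, and let $\theta'$ differ from $\theta$ only at $w$. On $\{T\le n\}$, the counts before $T$ determine $X_T$ and $\hat\mu_T$.

The laws of the counts before $T\wedge(n+1)$ under $\theta$ and $\theta'$ have divergence at most $N_0\delta^2/\underline\mu$. By Pinsker's inequality, their total variation distance is at most $\kappa/2$. Since $\sqrt\ell$ is a metric and $\ell(m_\theta,m_{\theta'})\ge\delta^2/(4\bar\mu)$ on $A_w$,
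$$E_\theta[\ell(\hat\mu_T,\mu_T);T\le n]+E_{\theta'}[\ell(\hat\mu_T,\mu_T);T\le n]\ge\frac{\delta^2}{8\bar\mu}\Big(P_\theta(T\le n)-\frac\kappa2\Big).$$
Sum over $i$ and $w$, and average over $\theta$. □

We now treat finitely many lags.

**Theorem 3.1.** *Assume A1 and A2. Let $\bar r_n(R)$ be the right side of (1), with $\bar r_n(1)=n^{-3/(d+3)}$. There are $C$ and $n_0$, depending only on $(\lambda_0,\Lambda,p)$, such that for all $n\ge n_0$ and $R\in[0,1]$,*
$$(\log n)^{-C}\,\bar r_n(R)\le r_n(R)\le(\log n)^C\,\bar r_n(R).$$

The proof needs two lemmas on the paths of the process. For $m\in\mathcal M(R)$ with $R\le1$, put
$$\psi(x)=\Lambda+\langle p,x\rangle-m(x),\qquad \phi(z)=\psi(z\mathbf 1),\qquad \mathbf 1=(1,\dots,1).$$
By (3), $0\le\psi(0)\le\Lambda$, and a unit step in coordinate $j$ increases $\psi$ by an amount in $[(1-R)p_j,2p_j]$. Thus $\psi$ is coordinatewise nondecreasing and $\psi(x)\ge(1-R)\langle p,x\rangle$.

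Let $\bar p_j=\sum_{i\ge j}p_i$, $\nu=\sum_j\bar p_j$, $\xi_t=Y_t-\mu_t$ and $W_t=\sum_j\bar p_jY_{t+1-j}$. The last quantity is the usual reproductive value from branching process theory. We have $Y_t\le W_t$, $\mu_t\le\Lambda+W_{t-1}$ and
$$W_t-W_{t-1}=Y_t-\langle p,X_t\rangle=\Lambda-\psi(X_t)+\xi_t.\tag{5}$$
This gives the balance of drift
$$\sum_{t\le n}E\psi(X_t)=n\Lambda-EW_n\le n\Lambda.\tag{6}$$
Finally, let $B(z)=L\sqrt{z+L^4}$ and
$$G=\Big\{\Big|\sum_{t=s}^{s'}\xi_t\Big|\le L\Big(1+\sum_{t=s}^{s'}\mu_t\Big)^{1/2}\ \text{ for all }1\le s\le s'\le n\Big\}.$$

**Lemma 3.3.** *Uniformly in $m$, the probability $P(G^c)$ decays faster than every power of $n$, and $\max_{t\le n}\|W_t\|_4\le Cn^2$. On $G$ the following hold.*

*(a) If $s,t\le n$ and $|s-t|\le2d$, then $|Y_s-Y_t|+\psi(X_s)\le CB(Y_t)$.*

*(b) If $z\ge L^4$ is an integer and $\phi(z)\ge v\ge L^3$, then $\max_{t\le n}Y_t\le z+CL\sqrt z+CL^2z/v$.*

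*(c) $\max_{t\le n}Y_t\le\bar y:=C\min\{nL^2,\ L^4/(1-R)\}$.*

*Proof.* Let $K=\max_{t\le n}\|W_t\|_4$, which is finite. By (5) and the Poisson fourth moment, $K\le n\Lambda+Cn\sqrt{1+K}$. Hence $K\le Cn^2$.

If $G$ fails, take a violating pair $(s,s')$ with $s'$ smallest. By (5), $W^*=\max_{t<s'}W_t$ satisfies
$$W^*\le n\Lambda+L(1+n\Lambda+nW^*)^{1/2}.$$
So $W^*\le CnL^2$, and $V=1+\sum_{t=s}^{s'}\mu_t\le n^3$. If $4^i\le V<4^{i+1}$, then $u\sum\xi_t-u^2\sum\mu_t\ge L-4$ for one of $u=\pm2^{-i}$. For fixed $s,s'$ and $|u|\le1$, the exponential of the left side has mean at most one. A union bound gives $P(G^c)\le Cn^2e^{-L}\log n$. On $G$, the same inequality for $W^*$ shows that $\max_{t\le n}Y_t\le CnL^2$.

(a) For $x\le z\mathbf 1$, average the bounds $\psi(x)\ge0$ and $\psi(x)\ge\phi(z)-2(z-\langle p,x\rangle)$. This gives
$$m(x)\le\Lambda+z-\phi(z)/2.\tag{7}$$
Let $M_t$ be the largest coordinate of $X_t$. On $G$, both $|\xi_t|$ and $\Lambda$ are at most $B(M_t)$. Let $z^*\ge1$ be the least integer with $\phi(z^*)>4B(z^*)$, or $\infty$ if there is none. By (7) and induction, $Y_t<z^*$ for all $t\le n$. Hence
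$$\psi(X_t)\le\phi(M_t)\le4B(M_t),\qquad |W_t-W_{t-1}|\le6B(M_t).$$

The polynomial $\sum_j\bar p_ju^{j-1}=(1-\sum_jp_ju^j)/(1-u)$ has no zero in the closed unit disc. Inverting it gives
$$Y_t-Y_{t-1}=\sum_{i\ge0}c_i(W_{t-i}-W_{t-i-1}),\qquad |c_i|\le C_0\sigma^i,\quad 0<\sigma<1.$$
Put $C_1=12C_0/(1-\sqrt\sigma)$. We show by induction that $|Y_t-Y_{t-1}|\le C_1B(Y_{t-1})$.

Since $0\le B'\le1/(2L)$, the claim at earlier times shows that consecutive values of $B(Y_s)$, $s<t$, differ by a factor of at most $1+C_1/L$. Therefore
$$B(M_{t-i})\le(1+C_1/L)^{i+d}B(Y_{t-1})\le2\sigma^{-i/2}B(Y_{t-1}).$$
This proves the claim at time $t$. Part (a) follows from the claim, the bound on $\psi(X_t)$ and the slow variation of $B(Y_s)$.

(b) Put $H=C_2(L\sqrt z+L^2z/v)$, so that $H\le z$ for large $n$. Suppose $t\le n$ is the first time with $Y_t>z+H$. Let $s\le t$ be the last time at which $X_s$ has a coordinate below $z$. By (a),
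$$W_t-W_s\ge H-CL\sqrt z.$$
For $s<u\le t$ we have $\psi(X_u)\ge v$ and $\mu_u\le3z$. So (5) gives
$$W_t-W_s\le-(t-s)v/2+2L\sqrt{(t-s)z}\le2L^2z/v.$$
This is a contradiction when $C_2$ is large.

(c) The bound $CnL^2$ was proved above. For $R<1$, apply (b) with $z=\lceil L^4/(1-R)\rceil$ and $v=L^4$. □

For $L^6\le y\le nL^3$, put $D=L^2\sqrt y$ and define the tube
$$\mathcal T_y=\{x:\ y\le x_1<4y,\ |x_j-x_1|\le D\text{ for all }j\}.$$
It is a union of $\lesssim y^{(d-1)/2}$ lattice segments parallel to $\mathbf 1$. By (a), on $G$,
$$y\le Y_{t-1}<4y\quad\Longrightarrow\quad X_t\in\mathcal T_y,\quad\psi(X_t)\le D,\quad\mu_t\ge y/2.\tag{8}$$
The next lemma, proved by a discrete version of Tanaka's local time argument, takes the place of mixing.

**Lemma 3.4.** *Let $x\in\mathcal T_y$, $N(x)=\#\{t\le n:X_t=x\}$ and $\bar N=L^6ny^{-(d+1)/2}$. There is a variable $0\le N'(x)\le N(x)$, equal to $N(x)$ on $G$, such that*
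$$EN'(x)\le\bar N,\qquad EN'(x)^2\le2(d+\bar N)\,EN'(x).$$

*Proof.* Put $w_0=\nu x_1$, $\bar W_t=W_t-\xi_t$ and
$$J_t=\{|\bar W_t-w_0|\le D,\ y/2\le\mu_t\le5y\}\in\mathcal F_{t-1}.$$
Let $I_t$ be the indicator of $J_t\cap\{X_{t+d}=x\}$, and let $N'(x)=\sum_{t=1}^{n-d}I_t$. By Lemma 3.3(a), $N'(x)=N(x)$ on $G$.

The function $F(w)=\sqrt{(w-w_0)^2+D^2}-(w-w_0)$ is convex, decreasing and 2-Lipschitz. It satisfies $0\le F\le Cy$ on $[0,\infty)$, and $F''\ge c/D$ when $|w-w_0|\le2D$. Since $\psi\ge0$, we have $F(\bar W_t)\ge F(W_{t-1})-2\Lambda$. On $J_t$, the fourth moment of $\xi_t$ gives $E[\xi_t^21\{|\xi_t|\le D\}\mid\mathcal F_{t-1}]\ge y/4$. Hence
$$E[F(W_t)\mid\mathcal F_{t-1}]\ge F(W_{t-1})-2\Lambda+c\,(y/D)1_{J_t}.$$
Summing, for every $s\ge0$,
$$E\Big[\sum_{s<t\le n}1_{J_t}\,\Big|\,\mathcal F_s\Big]\le C(n+y)D/y\le CL^5n/\sqrt y.$$

Since $\sup_u\pi_u(k)\le k^{-1/2}$, we also have $P(X_{t+d}=x\mid\mathcal F_{t-1})\le Cy^{-d/2}$. Thus $E[\sum_{t>s}I_t\mid\mathcal F_s]\le\bar N$. Taking $s=0$ proves the first bound. The second follows because $I_t$ is $\mathcal F_{t+d-1}$-measurable and
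$$N'(x)^2\le2\sum_tI_t\Big(d+\sum_{t'\ge t+d}I_{t'}\Big).\qquad\square$$

*Proof of Theorem 3.1.* Define
$$\omega(y)=ny^{-(d+3)/2},\qquad y_*=n^{2/(d+3)},\qquad\Phi(y)=y^{d/2}\min\{\sqrt y,\ \omega(y)^{1/4}\}.$$
Then $\Phi(y)=\min\{y^{(d+1)/2},n^{1/4}y^{3(d-1)/8}\}$ is nondecreasing, $\omega(y_*)=1$ and $\Phi(y_*)=n^{d/(d+3)}$. Therefore
$$n\bar r_n(R)=\Phi\big((1-R)^{-1}\wedge y_*\big).$$

**Upper bound.** For each $m$ we construct an approximation $\tilde m$ described by a list of integers, each bounded by a fixed power of $n$. Let $\mathcal N$ be the set of all resulting functions. Then $\log|\mathcal N|$ is at most $C\log n$ times the largest list length. We must bound this length and the approximation error in (4).

To *record* a site $x$ is to list $x$ and set $\tilde m(x)=\lceil nm(x)\rceil/n$. Recorded values take precedence over the rules below, and their total error is at most $C/n$. Record all sites of $[0,2L^6]^d$. Next treat the tubes at the levels $y=4^iL^6\le\bar y$ as described below, and put $\tilde m=\lambda_0$ at all remaining sites.

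We will have $\lambda_0\le\tilde m\le n^2$, so $G^c$ contributes $o(1)$ to the error, by Lemma 3.3. Let $\mathcal S$ be the set of sites visited by some path in $G$. The initial box and the tubes cover $\mathcal S$.

For parameters $v,\tau>0$, define the quantizer
$$[u]=\big(\tau\lfloor\sqrt{u\wedge v}/\tau\rfloor\big)^2.$$
For $u\le v$ it satisfies $0\le u-[u]\le2\tau\sqrt u$. Along a segment parallel to $\mathbf 1$, the function $[\psi]$ is nondecreasing, so it is described by at most $1+\sqrt v/\tau$ integers. By (6) and (8), quantizing values of $\psi$ not exceeding $v$ at level $y$ causes an error of at most
$$C\tau^2y^{-1}\sum_tE\psi(X_t)\le Cn\tau^2/y.\tag{9}$$

Fix a level $y$ and write $\omega=\omega(y)$.

*Case 1: $\omega\ge1$.* Put $v=\sqrt y\,\omega^{-1/4}$. If $v<L^3$, record the whole tube. This takes $\lesssim y^{(d+1)/2}\lesssim\Phi(y)$ integers.

Suppose $v\ge L^3$. If $x$ is the first site of a segment with $\psi(x)>v$, then $\phi(\max_jx_j)>v$. By Lemma 3.3(b) and $v\le\sqrt y$, the segment has $\lesssim y/v$ sites of $\mathcal S$ from $x$ onwards. Record them. Elsewhere in the tube set
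$$\tilde m(x)=\Lambda+\langle p,x\rangle-[\psi(x)],\qquad\tau^2=v^3/y^2.$$
Then $\tilde m\ge m$ on the tube and $\sqrt v/\tau=y/v$. The list length is $\lesssim y^{(d+1)/2}/v=\Phi(y)$. By (9), the error is at most $Cnv^3/y^3=C\Phi(y)$.

*Case 2: $\omega<1$.* Put $h=\lceil\omega^{-1/(d+2)}\rceil$, which is at most $2\sqrt y$. For $x\in\mathcal T_y$, obtain $x^\circ$ by keeping $x_1$ and rounding each $x_j-x_1$ down to a multiple of $h$. Then $x-h\mathbf 1\le x^\circ\le x$, and the points $x^\circ$ lie on $\lesssim(\sqrt y/h)^{d-1}$ segments. Set
$$\tilde m(x)=\Lambda+\langle p,x\rangle-[\psi(x^\circ)],\qquad v=D,\quad\tau=hy^{-1/4}.$$
Again $\tilde m\ge m$ on the tube. The list length is $\lesssim(\sqrt y/h)^d$. Since $\psi(x^\circ)\le\psi(x)\le D$ on $\mathcal S\cap\mathcal T_y$, (9) bounds the quantization error by $Cnh^2y^{-3/2}$.

For the rounding error, note that
$$0\le\psi(x)-\psi(x^\circ)\le\psi(x)-\psi(x-h\mathbf 1)\le2h.$$
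The sum of $\psi(x)-\psi(x-h\mathbf 1)$ over the sites of one segment with $\psi\le D$ telescopes to at most $hD$. Hence
$$\sum_{x\in\mathcal S\cap\mathcal T_y}(\psi(x)-\psi(x^\circ))^2\lesssim h^2y^{d/2}.$$
By Lemma 3.4, the rounding error is $\lesssim(\bar N/y)h^2y^{d/2}\lesssim nh^2y^{-3/2}$. By the choice of $h$, and since $y>y_*$, both the length and the error are
$$\lesssim(n/\sqrt y)^{d/(d+2)}\le\Phi(y_*).$$

Each of the $O(\log n)$ levels thus costs $\lesssim\Phi(y\wedge y_*)$, and $y\le\bar y$. Lemma 3.1 gives $nr_n(R)\lesssim n\bar r_n(R)$.

**Lower bound.** Put $y=\min\{y_*,\Lambda/(12(1-R))\}$ and $\omega=\omega(y)\ge1$. It suffices to prove $\Phi(y)\lesssim nr_n(R)$. Comparing the constant functions $\lambda_0$ and $\Lambda$ at time 1 gives $nr_n(R)\ge c$. We may therefore assume $y\ge L^8$, which implies $R\ge1/2$. Define
$$\epsilon=\min\{\tfrac12,\tfrac\Lambda4\}\cdot\max\{\omega^{-1/2},L^7/y\},\qquad H=L^2\sqrt{y/\epsilon}\le y/2,$$
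$$m_0(x)=\Lambda+R\langle p,x\rangle-\epsilon(\langle p,x\rangle-2y)_+,$$
$$\mathcal W=\{x\in\mathcal T_y:\ 2y+1\le\langle p,x\rangle\le2y+H\}.$$
Then $|\mathcal W|\lesssim y^{d/2}\epsilon^{-1/2}$. We apply Lemma 3.2 to the singletons of $\mathcal W$, with $\delta\le\epsilon\min_jp_j$ to be chosen.

Along a lattice edge in direction $j$ that touches $\mathcal W$, the function $m_0$ increases by $(R-\epsilon)p_j$. So every $m_\theta$ belongs to $\mathcal M(R)$. On $\mathcal W$ we have $y/2\le m_\theta\le3y$.

Fix $\theta$. Apply Lemma 3.3(b) with $v=L\sqrt{\epsilon y}$ and $z=\lceil2y+v/\epsilon\rceil$. On $G$, all counts up to time $n$ are then at most $2y+H$. By Lemma 3.3(a), $\langle p,X_t\rangle\ge2y+1$ implies $X_t\in\mathcal W$. Since $3y(1-R)\le\Lambda/4$ and $\epsilon\le\Lambda/4$, we obtain
$$\psi(X_t)\le\Lambda/2+2\epsilon H\,1\{X_t\in\mathcal W\}\quad\text{on }G.$$
Also $EW_n\le Cy=o(n)$. The balance (6) now forces visits to $\mathcal W$:
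$$\sum_{x\in\mathcal W}EN'(x)\ge\frac{n\Lambda}{8\epsilon H}.$$

Take $N_0=\lceil4(d+\bar N)\rceil$, where $\bar N=L^6\omega y$. By Lemma 3.4,
$$E\min(N(x),N_0)\ge EN'(x)-EN'(x)^2/N_0\ge EN'(x)/2.$$
So the first condition of Lemma 3.2 holds with $\kappa N_0|\mathcal W|=n\Lambda/(16\epsilon H)$. As $N_0|\mathcal W|\lesssim n/\sqrt{\epsilon y}$, we have $1\lesssim\kappa$.

Now choose $\delta=\omega^{-1/2}L^{-C}$ with $C$ large. Then $\delta\le\epsilon\min_jp_j$ and $N_0\delta^2\le\kappa^2y/4$. Lemma 3.2 yields
$$nr_n(R)\gtrsim\frac n{\sqrt{\epsilon y}}\cdot\frac1{\omega y}=\frac{y^{d/2}}{\sqrt\epsilon}\gtrsim\Phi(y).\qquad\square$$

We turn to infinite memory. Under A3, put $b=R(1-\rho)$ and $\lambda_t=\Lambda+R\langle p,X_t\rangle$ for $t\ge1$. Then $\mu_t\le\lambda_t$, and
$$\lambda_{t+1}=g(\lambda_t,Y_t),\qquad g(\lambda,i)=(1-\rho)\Lambda+\rho\lambda+bi.$$
The largest member of $\mathcal M(R)$ is the linear INGARCH(1,1) model $\mu_t=\lambda_t$. Let $P_\lambda(w)$ be the probability that this model, started from intensity $\lambda\ge\Lambda$, produces the word of counts $w=(w_1,\dots,w_k)$. For $0<q<1$, define
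$$Z_k(q,\lambda)=\sum_{|w|=k}P_\lambda(w)^q,\qquad\mathcal P(q)=\lim_{k\to\infty}\frac1k\log Z_k(q,\Lambda).$$
Thus $\mathcal P(q)/(1-q)$ is the Rényi entropy rate of order $q$.

**Theorem 3.2.** *Assume A1 and A3. The limit $\mathcal P(q)$ exists, the equation*
$$\mathcal P(q)=2q\log(1/\rho)\tag{10}$$
*has a unique root $q_*\in(0,1)$, and $r_n(R)=n^{q_*-1+o(1)}$.*

Equation (10) has the form of the equation for the quantization dimension of a self-similar measure (Graf and Luschgy [4]). The upper bound uses context trees in the sense of Rissanen [12]. The key point is that the linear model has the largest Rényi sums in the whole nonlinear class.

**Lemma 3.5.** *Let $0<q<1$.*

*(a) $Z_k(q,\lambda)$ is nondecreasing in $k$ and $\lambda$. If $m\in\mathcal M(R)$ and the past $x$ satisfies $\Lambda+R\langle p,x\rangle\le\lambda$, then $\sum_{|w|=k}P_m(w\mid x)^q\le Z_k(q,\lambda)$.*

*(b) For some $\eta_0>0$, $\sup_{m,t}E_me^{\eta_0\lambda_t}<\infty$.*

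*(c) $\mathcal P(q)$ exists and is finite. For every $\eta>0$, $Z_k(q,\lambda)\le C_{q,\eta}\,e^{\eta\lambda+k\mathcal P(q)}$.*

*(d) Equation (10) has a unique root in $(0,1)$.*

*Proof.* (a) The sum $\sum_i\pi_u(i)^q$ is at least one. It is nondecreasing in $u$, because $\pi_{u+v}$ is a mixture of translates of $\pi_u$ and $s^q$ is concave. The laws proportional to $\pi_u^q$ have monotone likelihood ratio in $u$. Hence $\sum_i\pi_u(i)^qV(i)$ is nondecreasing in $u$ for every nondecreasing $V\ge0$. All claims follow by induction from $m(x)\le\lambda$ and
$$Z_{k+1}(q,\lambda)=\sum_i\pi_\lambda(i)^qZ_k(q,g(\lambda,i)).\tag{11}$$

(b) Choose $b'>b$ and $\zeta$ with $\rho+b'<\zeta<1$. Apply Hölder's inequality to $\sum_i(\pi_u(i)e^{\eta b'i/q})^qe^{-\eta(b'-b)i}$. For $u\le\lambda$ and $\eta/q$ small, it gives
$$\sum_i\pi_u(i)^qe^{\eta g(\lambda,i)}\le Ke^{\zeta\eta\lambda},\qquad K=e^{\eta\Lambda}\big(1-e^{-\eta(b'-b)/(1-q)}\big)^{q-1}.\tag{12}$$
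For $q=1$ the same holds with $K=e^{\eta\Lambda}$. Thus $Ee^{\eta\lambda_{t+1}}\le K(Ee^{\eta\lambda_t})^\zeta$, which proves (b).

(c) Iterating (12) gives $Z_k(q,\lambda)\le K^ke^{\eta\lambda}$. By (a), $Z_k(q,\Lambda)$ is supermultiplicative in $k$. So the limit exists, $\mathcal P(q)\le\log K$, and $Z_k(q,\Lambda)\le e^{k\mathcal P(q)}$.

Choose $\lambda^*\ge\Lambda$ so that $Ke^{\zeta\eta\lambda}\le e^{\eta\lambda}$ for $\lambda\ge\lambda^*$. Then $Z_k(q,\lambda)\le e^{\eta\lambda}Z_k(q,\lambda^*)$ by induction on $k$: use monotonicity for $\lambda\le\lambda^*$, and (11) and (12) otherwise. Finally, if $bi\ge\lambda^*$, then $Z_k(q,\lambda^*)\le\pi_\Lambda(i)^{-q}Z_{k+1}(q,\Lambda)$.

(d) The function $\mathcal P$ is nonincreasing, convex and finite, hence continuous on $(0,1)$. It is at least $\log\sum_i\pi_\Lambda(i)^q$, which tends to infinity as $q\downarrow0$. From $\mathcal P\le\log K$ we get $\mathcal P(1-)\le\eta\Lambda$ for every small $\eta$. So $\mathcal P(1-)=0$, and (d) follows. □

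*Proof of Theorem 3.2.* Let $k_1$ be the least integer with $\rho^{k_1}\le(\log n)^{-3}$. We will twice use the bound
$$|\log\pi_u(i)-\log\pi_v(i)|\le(1+i/\lambda_0)|u-v|,\qquad u,v\ge\lambda_0.\tag{13}$$

**Upper bound.** Let $U=\lceil C\log n\rceil$ and $G_t=\{Y_s\le U\text{ for all }s<t\}$. Since $bY_s\le\lambda_{s+1}$, Lemma 3.5(b) gives $P(G_n^c)\le n^{-10}$ for large $C$. Let $t_0$ be the least integer with $n\rho^{2t_0}<1$. For a word $w$ of length $k$, put
$$\bar N(w)=\sum_{t_0<t\le n}P_m\big(G_t,\ (Y_{t-k},\dots,Y_{t-1})=w\big).$$
Call $w$ *heavy* if it is empty or $\bar N(w)\rho^{2k}\ge1$. Heavy words have length below $t_0$ and letters at most $U$. There are $n^{o(1)}$ of length at most $k_1$.

For $k>k_1$, write $w=(u,w')$ with $|u|=k_1$. On $G_t$, replacing everything before $u$ by zeros changes the intensity of the $i$-th letter of $w'$ by at most $U\rho^{k_1+i-1}$. By (13), $\bar N(w)\le CnP_m(w'\mid u)$. Lemma 3.5 and (10) now bound the number of heavy words of length $k$ by
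$$(U+1)^{k_1}(Cn\rho^{2k})^{q_*}Z_k(q_*,\Lambda+U)\le C_\eta(U+1)^{k_1}e^{\eta U}n^{q_*}.$$
Since $\eta$ is arbitrary, there are at most $n^{q_*+o(1)}$ heavy words, uniformly in $m$.

Given a past $x$, let $w$ be the longest heavy word with which it ends. Define $\tilde m(x)$ as the value of $m$ at $w$ preceded by zeros, rounded up to a multiple of $1/n$. The heavy words and these values determine $\tilde m$, so $\log|\mathcal N|\le n^{q_*+o(1)}$.

On $G_t$ we have $|m-\tilde m|(X_t)\le U\rho^{|w|}+1/n$. The past ends in a word $(i,w)$ with $i\le U$ that is not heavy, so $\bar N(i,w)\rho^{2|w|}<\rho^{-2}$. Each heavy word therefore contributes at most $CU^3$ to the error in (4). The times $t\le t_0$ and the events $G_t^c$ contribute $\lesssim1$. Lemma 3.1 gives $nr_n(R)\le n^{q_*+o(1)}$.

**Lower bound.** Fix $0<2\eta<q<q_*$. Choose $k_0$ with $Z_{k_0}(q,\Lambda)\rho^{2qk_0}\ge1$. For words whose length is a multiple of $k_0$, put $\alpha(w)=P_\Lambda(w)\rho^{2|w|}$, and call $w$ *frequent* if $\alpha(w)\ge1/n$.

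Frequent words form a finite tree of depth $O(\log n)$. By Lemma 3.5(b), their letters and all intensities along them, including the terminal one, are at most $C\log n$. By Lemma 3.5(a), $\alpha(w)^q\le\sum_{|u|=k_0}\alpha(wu)^q$. Expanding the tree from its root gives
$$1\le\sum_{w\text{ frequent}}\ \sum_{\substack{|u|=k_0\\ wu\text{ not frequent}}}\alpha(wu)^q\le n^{\eta-q}\,Z_{k_0}(\eta,C\log n)\cdot\#\{\text{frequent words}\}.$$
Here $Z_{k_0}(\eta,C\log n)=n^{o(1)}$ by Lemma 3.5(c). So there is a set $\mathcal W$ of at least $n^{q-2\eta}$ frequent words of a common length $k\le C\log n$. Counting words shows that $k\ge c\log n/\log\log n$. Hence $\rho^{-k}$ exceeds every power of $\log n$.

In Lemma 3.2, let $A_w$ be the set of pasts ending in $w$, and take
$$\delta=Rp_k,\qquad m_0(x)=\Lambda+\sum_{j\le k}(Rp_j-\delta)x_j.$$
Every $m_\theta$ lies in $\mathcal M(R)$, and we may take $\underline\mu=\lambda_0$ and $\bar\mu=C\log n$.

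Fix $\theta$ and $w\in\mathcal W$. Split time into $M=\lfloor n/(k_1+k+1)\rfloor$ blocks of length $k_1+k+1$. Call a block usable if $\lambda_t\le K_0$ at its start. By Lemma 3.5(b) and Markov's inequality, for a large constant $K_0$ at least half the blocks are usable with probability at least $3/4$.

A usable block begins with $k_1$ zeros with conditional probability at least $e^{-K_0k_1}\ge L^{-C}$. After these zeros, the intensities along $w$ differ from those defining $P_\Lambda(w)$ by at most
$$K_0\rho^{k_1}+C\delta k\log n\le C(\log n)^{-3}.$$
By (13), the word $w$ then follows with probability at least $P_\Lambda(w)/2$. So each usable block produces a visit to $A_w$ with conditional probability at least $s_0=L^{-C}\rho^{-2k}/(2n)$.

Put $N_0=\lfloor Ms_0/4\rfloor$. Since $Ms_0\to\infty$, comparison with a binomial variable gives $P_\theta(N_w\ge N_0)\ge1/2$. Moreover, $N_0\delta^2\to0$ and $1\lesssim N_0\delta^2$. Lemma 3.2 with $\kappa=1/2$ yields $nr_n(R)\gtrsim n^{q-2\eta}$. Let $q\uparrow q_*$ and $\eta\downarrow0$. □

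Finally, the restriction to $R\le1$ cannot be removed.

**Theorem 3.3.** *Assume A1, with any probability vector $p$ and fixed $R>1$. Then $\liminf_nr_n(R)>0$.*

*Proof.* Choose a finite $k\le d$ and $\gamma>1$ such that $\beta=\sum_{j\le k}p_j\gamma^{-j}>1/R$. Put $s(x)=\sum_{j\le k}p_jx_j$, and for $t\ge t_0$ let $I_t=\beta\gamma^t[1-\eta,1+\eta]$.

For a binary sequence $\theta$, define $f_\theta(0)=\Lambda$ and $f_\theta=\gamma^t+\theta_t\gamma^{t/2}$ on $I_t$, and interpolate linearly. Take $\eta$ small and then $t_0$ large. The intervals are then disjoint, and the slopes in the gaps are close to $1/\beta<R$. So $m_\theta=f_\theta\circ s$ belongs to $\mathcal M(R)$.

Let $E_t$ be the event that $Y_u=\lceil\gamma^u\rceil$ for $1\le u<t_0$, and $|Y_u-\gamma^u|\le\eta\gamma^u$ for $t_0\le u<t$. On $E_t$ we have $s(X_t)\in I_t$. The initial path has probability bounded below uniformly in $\theta$. By Chebyshev's inequality, step $u\ge t_0$ fails with conditional probability at most $3\eta^{-2}\gamma^{-u}$. Hence $P_\theta(E_t)\ge c$ for all $t$ and $\theta$.

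For $t>t_0$, the probability of each path in $E_t$ does not depend on $\theta_t$. Yet the two possible values of $\mu_t$ are at loss at least $1/6$ from each other. Averaging over $\theta$, every forecaster has risk at least $c/24$ at each such time. □

**Remark 3.2.** The proof of Lemma 3.1 bounds the Kullback–Leibler risk of a predictive distribution, and shows that this risk dominates a multiple of the risk under $\ell$. So Theorems 3.1 and 3.2 also give the minimax rates for Kullback–Leibler loss.

The forecaster in Theorem 3.1 need not know $R$. One can average the mixtures for $R=1$ and $R=1-2^{-i}$, $i\le\log_2n$, at an additional cost of $O(\log\log n)$ in (4).

## 4. ILLUSTRATIVE EXAMPLES

### 4.1 Nearly unstable series

Under A2, let $1-R=n^{-a}$. Theorem 3.1 gives $r_n=n^{-e}$ up to logarithmic factors, with $e$ as follows.

| Range of $a$ | Exponent $e$ |
|---|---|
| $0\le a\le 2/(d+7)$ | $1-a(d+1)/2$ |
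| $2/(d+7)\le a\le2/(d+3)$ | $3/4-3a(d-1)/8$ |
| $a\ge2/(d+3)$ | $3/(d+3)$ |

For a full week of daily lags, $d=7$, the exponent falls from $1$ to $3/10$ as $R$ approaches one. The exponent for seven continuous covariates is $2/9$. The worst rate is reached at $1-R=n^{-1/5}$, well before the usual near-unit-root scale $1-R\asymp1/n$.

### 4.2 Feedback in the intensity

Let $\mu_t=F(\mu_{t-1},Y_{t-1})$, where $F\ge\lambda_0$ has Lipschitz constants $\rho,b>0$ with $\rho+b<1$. Start at the fixed point of $F(\cdot,0)$, assumed to be at most $\Lambda$. Iterating $F$ gives a model satisfying A3 with $R=b/(1-\rho)$.

By Theorem 3.2, such series can be forecast at a polynomial rate without using their recursive structure. The lower bound concerns the full class $\mathcal M(R)$, and the recursive subclass may allow faster rates. Since $\mathcal P(q)\ge\log\sum_i\pi_\Lambda(i)^q$, the exponent $1-q_*$ tends to zero as $\Lambda\to\infty$. The advantage over continuous data therefore fades when counts are large.

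## 5. CONCLUSION

For Lipschitz Poisson autoregression, the cost of using many lags depends on stability. With a fixed contraction constant, finitely many lags cost only logarithmic factors, and geometric infinite memory still permits a polynomial rate. With $d$ positively weighted lags, the rate deteriorates according to (1) as $R\uparrow1$. Uniform consistency is impossible for $R>1$.

The forecasters used here are large mixtures, and we make no claim about their computation or about whether local likelihood attains the same rates. The exact logarithmic factors, and the case of infinite memory with $R=1$, remain open.

## REFERENCES

[1] Barreto-Souza, W. and Chan, N. H. (2024). Nearly unstable integer-valued ARCH process and unit root testing. *Scandinavian Journal of Statistics* **51** 402–424.

[2] Doukhan, P., Fokianos, K. and Tjøstheim, D. (2012). On weak dependence conditions for Poisson autoregressions. *Statistics & Probability Letters* **82** 942–948.

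[3] Fokianos, K., Rahbek, A. and Tjøstheim, D. (2009). Poisson autoregression. *Journal of the American Statistical Association* **104** 1430–1439.

[4] Graf, S. and Luschgy, H. (2002). The quantization dimension of self-similar probabilities. *Mathematische Nachrichten* **241** 103–109.

[5] Han, Y., Jana, S. and Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. *IEEE Transactions on Information Theory* **69** 3920–3959.

[6] Hong, S. Y. and Linton, O. (2020). Nonparametric estimation of infinite order regression and its application to the risk-return tradeoff. *Journal of Econometrics* **219** 389–424.

[7] Huang, H.-H. (2026). Deep negative binomial autoregression for sparse spatio-temporal counts: estimation and predictive distribution bounds. arXiv:2611.29207.

[8] Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

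[9] Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics* **6** 1745–1778.

[10] Neumann, M. H. (2011). Absolute regularity and ergodicity of Poisson count processes. *Bernoulli* **17** 1268–1284.

[11] Peng, R. and Lu, Z. Uniform consistency for local fitting of time series non-parametric regression allowing for discrete-valued response. *Statistics and Its Interface*.

[12] Rissanen, J. (1983). A universal data compression system. *IEEE Transactions on Information Theory* **29** 656–664.

[13] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* **10** 1040–1053.

[14] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[15] Wechsung, M. and Neumann, M. H. (2022). Consistency of a nonparametric least squares estimator in integer-valued GARCH models. *Journal of Nonparametric Statistics* **34** 491–519.

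[16] Wu, C., Hosseini, M. and Santhanam, N. (2018). Redundancy of unbounded memory Markov classes with continuity conditions. *IEEE International Symposium on Information Theory*.

[17] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* **27** 1564–1599.
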